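\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\calH}{\mathcal H}
\newcommand{\calD}{\mathcal D}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbE}{\mathbb E}
\newcommand{\setu}{\mathfrak u}
\newcommand{\setv}{\mathfrak v}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\ri}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp Convergence Rates for Kernel Cubature on Lattice Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

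\begin{document}
\maketitle

\begin{abstract}
Kernel cubature replaces the equal weights of an $n$-point lattice rule by the weights that are optimal in a reproducing kernel Hilbert space. Kaarnioja, Klebanov, Schillings and Suzuki proved that, in one dimension, the weights of the first-order Sobolev space give the error $\mathcal O(n^{-2})$ for integrands of smoothness two, and they left higher dimensions open. We show that the sharp exponent is $3/2$ in every dimension $s\ge2$. More generally, on a good rank-1 lattice with any shift, the weights optimized for mixed smoothness $\alpha$ give the error $\mathcal O(n^{-(\beta+1)/2+\eps})$ for non-periodic integrands of smoothness $\beta\in\{\alpha,\alpha+1\}$. No choice of lattice, shift and weights has a better exponent. For $\alpha\ge2$, the tent transform adds another half order. The first-order upper bound extends to all low-discrepancy point sets, and it is independent of the dimension under summability conditions on the coordinate weights.
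\end{abstract}

\section{Introduction}

Many quantities of interest in uncertainty quantification and statistics are integrals over a cube $D=[0,1]^s$ of large dimension. They are computed by cubature rules
\[
If:=\int_D f(x)\rd x\;\approx\;Q_T^w f:=\sum_{i=0}^{n-1}w_if(t_i)
\]
with nodes $T=(t_i)$ and weights $w=(w_i)$. A rank-1 lattice rule takes $w_i=1/n$ and converges essentially linearly in the Sobolev space $\calH^1$ of dominating mixed smoothness one. Without periodicity, more smoothness need not help: the unshifted rule has error at least $1/(2n)$ even for $f(x)=x_1$.

Kaarnioja, Klebanov, Schillings and Suzuki \cite{KKSS} proposed to keep the lattice and to use the weights that minimize the worst-case error in the Sobolev space $\calH^\alpha$. We denote this \emph{kernel cubature} rule by $Q_T^\alpha$. For $s=1$ and $t_i=i/n$, they computed the weights explicitly and proved \cite[Lemma~2]{KKSS} that
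\begin{equation}\label{eq:source}
|If-Q_T^1f|=\mathcal O(n^{-2}),\qquad f\in\calH^2 .
\end{equation}
For $s\ge2$, their experiments show faster than linear convergence of $Q_T^1$, and faster than quadratic convergence for second-order weights on tent-transformed lattices. They attribute the gain to the second factor in their bound
\begin{equation}\label{eq:dist}
|If-Q_T^\alpha f|\le e(Q_T^\alpha,\calH^\alpha)\,\dist_{\calH^\alpha}(f,V_T),
\end{equation}
where $e$ is the worst-case error and $V_T$ is the span of the kernel at the nodes. Both the decay of this distance and the cubature rate for $s\ge2$ are left open there.

Kernel cubature, also known as Bayesian cubature, inherits the worst-case bound in $\calH^\alpha$ of any other rule on the same nodes \cite{Briol}. Optimal weights on lattices have been studied for periodic kernels in \cite{JH,MDH}. The general theory of rate doubling \cite{KSW25,Schaback,SK} requires the integrand to satisfy boundary conditions once it is smooth enough; see \cite{KSW26} for the univariate first-order case. For non-periodic integrands, equally weighted tent-transformed lattice rules attain $\mathcal O(n^{-2+\eps})$ in $\calH^2$ \cite{GSY,H02}, and higher-order digital nets attain $\mathcal O(n^{-\beta+\eps})$ in $\calH^\beta$ \cite{Dick}. Closest to our analysis is the work of Byrenheid, K\"ammerer, Ullrich and Volkmer \cite{BKUV} on recovering \emph{periodic} functions of smoothness $\alpha$ from lattice samples. Up to logarithms, they obtain the sharp order $n^{-\alpha/2}$ in $L^2$ and the upper bound $n^{-(\alpha-1/2)/2}$ in $L^\infty$. For $\alpha=1$ the latter is $n^{-1/4}$, whereas a sharp cubature bound needs $n^{-1/2}$, without periodicity and up to the corners of the cube. To our knowledge, the questions of \cite{KKSS} have remained open.

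\medskip
\textbf{Contributions.}
Below, $s\ge2$, the number $\eps>0$ is arbitrary, and the upper bounds for lattices refer to good generating vectors, which exist for every $n$.
\begin{enumerate}
\item We determine the multivariate counterpart of \eqref{eq:source}. For every shift,
\[
c\,n^{-3/2}\le e(Q_T^1,\calH^2)\le C\,n^{-3/2+\eps}.
\]
The lower bound holds for all rank-1 lattices and all weights, so the doubling in \eqref{eq:source} occurs only for $s=1$.

\item We treat kernels of every order. For $\beta\in\{\alpha,\alpha+1\}$, the sharp exponent of $Q_T^\alpha$ in $\calH^\beta$ is $(\beta+1)/2$ (Theorem~\ref{thm:main}). Thus reweighting a plain lattice gives arbitrarily high order in any dimension. The distance in \eqref{eq:dist} is $\mathcal O(n^{-1/2+\eps})$ for all $f\in\calH^{\alpha+1}$, with no boundary conditions.

\item On tent-transformed lattices and for $\alpha\ge2$, we obtain the exponent $(\beta+2)/2$, which is sharp in the unshifted case. This proves that second-order weights give faster than quadratic convergence in $\calH^4$, as observed in \cite[Section~4.3]{KKSS}.

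\item For $\alpha=1$, a second argument gives the upper bound for every low-discrepancy point set, with an explicit constant (Theorem~\ref{thm:dim}). It yields dimension-independent rates above one for a class of parametric elliptic PDEs.
\end{enumerate}

\textbf{Outline.}
Section~\ref{sec:prelim} fixes the setting and collects facts about lattices. The sharp exponents are proved in Section~\ref{sec:theory}. Section~\ref{sec:dim} treats general point sets and the dependence on the dimension, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries and Notation}\label{sec:prelim}

The letters $\setu,\setv$ denote subsets of $\{1,\dots,s\}$, and $-\setu$ is the complement of $\setu$. For an integer vector $k$ we write $\supp k=\{j:k_j\neq0\}$, $|k|=\sum_j|k_j|$ and $|k|_\infty=\max_j|k_j|$. For $\xi\in\bbR^s$ let
\[
r(\xi)=\prod_{j=1}^s\max\{1,|\xi_j|\},\qquad R(\xi)=\prod_{j=1}^s(1+\xi_j^2)^{1/2},
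\]
so that $r\le R\le2^{s/2}r$. The Fourier transform is $\widehat G(\xi)=\int G(y)e^{-2\pi\ri\xi\cdot y}\rd y$. The equally weighted rule is denoted by $Q_T$, and $e(Q,\calH)=\sup_{\|f\|_\calH\le1}|If-Qf|$. Unless stated otherwise, constants $c,C>0$ may depend on the dimension, the smoothness, the coordinate weights and auxiliary exponents such as $\eps$ and $\delta$. They never depend on $n$ or on the nodes.

\subsection{Sobolev Spaces of Dominating Mixed Smoothness}

Let $\alpha\in\bbN$ and let $\gamma=(\gamma_\setu)$ be positive coordinate weights with $\gamma_\emptyset=1$. As in \cite{GSY,KKSS}, the unanchored Sobolev space $\calH^\alpha=\calH^\alpha_{s,\gamma}$ has the inner product
\begin{equation}\label{eq:ip}
\langle f,g\rangle_{\calH^\alpha}
=\sum_{\tau\in\{0,\dots,\alpha\}^s}\frac1{\gamma_{\supp\tau}}
\int\Big(\int\partial^\tau f\rd x_{-\setv}\Big)\Big(\int\partial^\tau g\rd x_{-\setv}\Big)\rd x_\setv ,
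\qquad \setv=\{j:\tau_j=\alpha\},
\end{equation}
where every variable ranges over $[0,1]$. We denote its reproducing kernel by $K^\alpha$. With $F_\setu=\int\partial^\setu f\rd x_{-\setu}$, where $\partial^\setu=\prod_{j\in\setu}\partial_j$, the first two norms are
\begin{equation}\label{eq:norms}
\|f\|_{\calH^1_{s,\gamma}}^2=\sum_\setu\gamma_\setu^{-1}\|F_\setu\|_{L^2}^2,\qquad
\|f\|_{\calH^2_{s,\gamma}}^2=\sum_\setu\gamma_\setu^{-1}\|F_\setu\|_{\calH^1_{|\setu|,\mathbf 1}}^2 .
\end{equation}

Put $\|g\|_{(m)}^2=\sum_{|\tau|_\infty\le m}\|\partial^\tau g\|_{L^2(D)}^2$ for $m\ge0$. We use the following standard facts. The norm of $\calH^\alpha$ is equivalent to $\|\cdot\|_{(\alpha)}$, smooth functions are dense, and $\partial^\tau g$ is continuous for $g\in\calH^\alpha$ and $|\tau|_\infty\le\alpha-1$. The space $\calH^1$ is an algebra: $\|g^2\|_{(1)}\le C\|g\|_{(1)}^2$. Finally, higher-order reflection in each coordinate extends $g\in\calH^\alpha$ to a function $\tilde g$ on $\bbR^s$ with
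\begin{equation}\label{eq:ext}
c\|g\|_{(m)}\le\|R^m\widehat{\tilde g}\|_{L^2(\bbR^s)}\le C\|g\|_{(m)},\qquad m=0,\dots,\alpha .
\end{equation}

\subsection{Kernel Cubature}

By \eqref{eq:ip}, the constant function $\mathbbm 1$ has norm one and represents the integral: $If=\langle f,\mathbbm 1\rangle_{\calH^\alpha}$. Let $V_T$ be the span of the functions $K^\alpha(t_i,\cdot)$, and let $\sum_iw_i^*K^\alpha(t_i,\cdot)$ be the orthogonal projection of $\mathbbm 1$ onto $V_T$. Kernel cubature is the rule $Q_T^\alpha:=Q_T^{w^*}$. It is well defined even if some nodes coincide.

The orthogonal complement of $V_T$ consists of the functions that vanish on $T$. It contains the residual $g^*=\mathbbm 1-\sum_iw_i^*K^\alpha(t_i,\cdot)$, and
\begin{equation}\label{eq:res}
If-Q_T^\alpha f=\langle f,g^*\rangle_{\calH^\alpha},\qquad
\|g^*\|_{\calH^\alpha}^2=Ig^*,\qquad
\|g^*\|_{\calH^\alpha}=e(Q_T^\alpha,\calH^\alpha)=\min_we(Q_T^w,\calH^\alpha).
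\end{equation}
Since $g^*\perp V_T$, the first identity gives \eqref{eq:dist}, which is \cite[Proposition~1]{KKSS}.

\subsection{Discrepancy}

For $T\subset[0,1)^s$, let $\mu$ be Lebesgue measure on $[0,1)^s$ minus $n^{-1}\sum_i\delta_{t_i}$. Let $\disc_\setu(T)$ be the supremum of $|\mu(J)|$ over all boxes $J=\prod_j[a_j,b_j)\subset[0,1)^s$ with $[a_j,b_j)=[0,1)$ for $j\notin\setu$. Given numbers $\omega_j\ge1$, set
\[
\omega_\setu=\prod_{j\in\setu}\omega_j,\qquad \calD_\omega(T)=\max_\setu\frac{\disc_\setu(T)}{\omega_\setu}.
\]
We need the Koksma--Hlawka inequality in the form
\begin{equation}\label{eq:KH}
e(Q_T,\calH^1_{s,\gamma})^2\le\sum_\setu\gamma_\setu\disc_\setu(T)^2 .
\end{equation}
To verify it, write $f(x)=\sum_\setu\int F_\setu(y_\setu)\prod_{j\in\setu}\big(y_j-1_{[0,y_j)}(x_j)\big)\rd y_\setu$. As a function of $x$, each product is a combination of indicators of boxes whose coefficients have absolute sum one. Hence $|If-Q_Tf|\le\sum_\setu\disc_\setu(T)\|F_\setu\|_{L^2}$, and \eqref{eq:norms} gives \eqref{eq:KH}.

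\subsection{Lattice Points and the Tent Transform}

For $n\ge2$, a generating vector $z\in\{1,\dots,n-1\}^s$ and a shift $\Delta\in[0,1)^s$, the shifted lattice $T=T(z,\Delta)$ consists of the fractional parts $t_i=\{iz/n+\Delta\}$, $i=0,\dots,n-1$. As a set it equals $(L+\Delta)\cap[0,1)^s$, where $L=\bbZ^s+\bbZ z/n$. The tent-transformed lattice is $\phi(T)$, where $\phi(t)=1-|2t-1|$ acts on each coordinate. The dual lattice and the Zaremba index are
\[
L^\perp=\{k\in\bbZ^s:k\cdot z\equiv0\bmod n\},\qquad L^\perp_*=L^\perp\setminus\{0\},\qquad \rho=\min_{k\in L^\perp_*}r(k)\le n .
\]
The Erd\H os--Tur\'an--Koksma inequality \cite[Theorem~1.21]{DT} gives, for every shift and every $m\in\bbN$,
\begin{equation}\label{eq:ETK}
\disc_\setu(T)\le\Big(\frac32\Big)^{|\setu|}\Big(\frac2m+S_\setu(m)\Big),\qquad
S_\setu(m)=\sum_{\substack{k\in L^\perp_*,\ \supp k\subseteq\setu\\ |k|_\infty\le m}}\frac1{r(k)} .
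\end{equation}

The next lemma is the usual averaging argument, with the logarithms absorbed as in \cite{HN}.

\begin{lemma}\label{lem:good}
Let $z_1,\dots,z_s$ be independent and uniformly distributed on the units modulo $n$, and let $\delta>0$. Then $\bbE[1/\rho]\le Cn^{-1+\delta}$. If $\sum_{j\ge1}1/\omega_j<\infty$, then also
\[
\bbE\Big[\sup_\Delta\calD_\omega(T(z,\Delta))\Big]\le C_{\omega,\delta}\,n^{-1+\delta}
\]
with a constant independent of $s$.
\end{lemma}

\begin{proof}
Let $\varphi$ be Euler's function, $d(n)$ the number of divisors of $n$, and $\ell_n=3+2\log n$. If $k_j\ne0$, then $k\in L^\perp$ has probability at most $\gcd(k_j,n)/\varphi(n)$. Moreover,
\[
\sum_{|h|\le n}\frac1{\max\{1,|h|\}}\le\ell_n,\qquad\sum_{0<|h|\le n}\frac{\gcd(h,n)}{|h|}\le d(n)\ell_n .
\]
Therefore $\bbE S_\setu(n)\le|\setu|\,\ell_n^{|\setu|}d(n)/\varphi(n)$. Since $d(n)/\varphi(n)=n^{-1+o(1)}$ and $1/\rho\le S_{\{1,\dots,s\}}(n)$, the first claim follows. Bounding the maximum over $\setu$ by the sum and using \eqref{eq:ETK}, we see that the second expectation is at most
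\[
\frac{d(n)}{\varphi(n)}\prod_{j\ge1}\Big(1+\frac{5\ell_n}{\omega_j}\Big)
\le\frac{d(n)}{\varphi(n)}(1+5\ell_n)^{j_0}\exp\Big(5\ell_n\sum_{j>j_0}\frac1{\omega_j}\Big)
\]
for any $j_0$. Choose $j_0$ so that the last sum is at most $\delta/20$.
\end{proof}

We call a family of generating vectors \emph{good} if $\rho\ge c_\delta n^{1-\delta}$ for every $\delta>0$. By Markov's inequality, for each $n$ at least half of the vectors in Lemma~\ref{lem:good} satisfy $1/\rho\le2\bbE[1/\rho]$, and these form a good family. The component-by-component construction for randomly shifted lattice rules \cite{DKS} also gives good vectors. Indeed, its criterion is $\mathcal O(n^{-2+\delta})$ and is bounded below by $c\sum_{k\in L^\perp_*}r(k)^{-2}\ge c\rho^{-2}$.

A hyperbolic cross of size slightly below $\rho$ contains boundedly many dual lattice points, wherever it is centred. We use this in the following form.

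\begin{lemma}\label{lem:count}
Let $\rho\ge2$, $\delta\in(0,1)$, $\lambda>1$ and $M=\rho^{1-\delta}$. Then
\[
\sup_{\xi\in\bbR^s}\sum_{k\in L^\perp}\min\Big\{1,\frac M{R(\xi+k)}\Big\}^\lambda\le C,
\qquad\sum_{k\in L^\perp_*}R(k)^{-\lambda}\le CM^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Consider axis-parallel boxes whose sides have length at least one. Such a box of volume at most $\rho/2$ contains at most one point of $\xi+L^\perp$. One of volume $V>\rho/2$ can be covered by at most $2^{s+1}V/\rho$ such boxes of volume $\rho/2$.

Let $b=\rho^{\delta/s}$ and $i\in\bbN_0$. A point $y$ with $R(y)\le2^iM$ lies in the box $\prod_j[-b^{m_j},b^{m_j}]$, where $m_j=\lceil\log_b\max\{1,|y_j|\}\rceil$. This box has volume at most $(2b)^s2^iM=2^{s+i}\rho$, and $0\le m_j\le1+s(1+i)/\delta$. Hence at most $C(1+i)^s2^i$ vectors $k\in L^\perp$ satisfy $R(\xi+k)\le2^iM$. The first sum is therefore at most $C\sum_i(1+i)^s2^{i(1-\lambda)}<\infty$. Taking $\xi=0$ gives the second bound, because $R(k)\ge M$ on $L^\perp_*$.
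\end{proof}

\section{Theoretical Results for Lattice Points}\label{sec:theory}

Throughout this section $T=T(z,\Delta)$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $s\ge2$, $\alpha\in\bbN$, $\beta\in\{\alpha,\alpha+1\}$ and $\eps>0$. There are $c,C>0$ such that the following holds for all $n$, $z$ and $\Delta$.
\begin{enumerate}
\item[(i)] On the shifted lattice,
\[
c\,n^{-(\beta+1)/2}\le e(Q_T^\alpha,\calH^\beta)\le C\rho^{-(\beta+1)/2+\eps}.
\]
\item[(ii)] If $\alpha\ge2$, then on the tent-transformed lattice
\[
e(Q_{\phi(T)}^\alpha,\calH^\beta)\le C\rho^{-(\beta+2)/2+\eps}.
\]
For $\Delta=0$, this error is at least $c\,n^{-(\beta+2)/2}$.
\end{enumerate}
For good generating vectors, $\rho$ may be replaced by $n$ in the upper bounds.
\end{theorem}

We begin with the lower bounds. The upper bounds then follow from estimates for functions that vanish on the nodes, and they need no formula for the weights.

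\subsection{Lower Bounds for Arbitrary Weights}

We start from the pair of aliasing frequencies used for approximation in \cite[Lemma~3.1]{BKUV}. Multiplying by a non-periodic factor turns it into an obstruction to integration.

\begin{proposition}\label{prop:lower}
Let $s\ge2$ and $\beta\in\bbN$. For all $n,z,\Delta$ and all $w\in\bbR^n$,
\[
e(Q_T^w,\calH^\beta)\ge c\,n^{-(\beta+1)/2}.
\]
If $\Delta=0$, then also $e(Q_{\phi(T)}^w,\calH^\beta)\ge c\,n^{-(\beta+2)/2}$. The constant depends only on $\beta$ and on $\gamma_\setu$ for $\setu\subseteq\{1,2\}$.
\end{proposition}

\begin{proof}
Since $(\lfloor\sqrt n\rfloor+1)^2>n$, the pigeonhole principle gives integers $(k_1,k_2)\neq(0,0)$ with $|k_1|,|k_2|\le\sqrt n$ and $k_1z_1\equiv k_2z_2\bmod n$. By symmetry we may assume $k_1\ne0$. With $\theta=2\pi(k_1\Delta_1-k_2\Delta_2)$, the function
\[
f(x)=\big(x_1-\tfrac12\big)\big(\sin(2\pi k_1x_1)-\sin(2\pi k_2x_2+\theta)\big)
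\]
vanishes on $T$. As $x_1-\frac12$ has mean zero,
\[
|If-Q_T^wf|=|If|=\frac1{2\pi|k_1|}\ge\frac1{2\pi\sqrt n}.
\]
Each of the two summands of $f$ oscillates in only one variable. Hence $\|f\|_{\calH^\beta}\le Cn^{\beta/2}$, which proves the first bound.

If $\Delta=0$, the identity $\cos(\pi k\phi(t))=\cos(2\pi kt)$ shows that
\[
f(x)=\big(x_1^2-\tfrac13\big)\big(\cos(\pi k_1x_1)-\cos(\pi k_2x_2)\big)
\]
vanishes on $\phi(T)$. Now $|If|=2/(\pi k_1)^2\ge2/(\pi^2n)$, and again $\|f\|_{\calH^\beta}\le Cn^{\beta/2}$.
\end{proof}

\begin{remark}
Fix $s\ge2$, $\eta>0$ and any sequence of weighted lattice rules with $n\to\infty$. By the uniform boundedness principle, there is a single $f\in\calH^2$ whose error is not $\mathcal O(n^{-3/2-\eta})$. So \eqref{eq:source} fails even if the constant may depend arbitrarily on $f$.
\end{remark}

\subsection{Integration by Parts}

As in the univariate proof in \cite{KKSS}, we move a derivative from the residual to the integrand. In several variables this produces terms on all faces of the cube, down to its vertices.

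\begin{lemma}\label{lem:parts}
For $f\in\calH^{\alpha+1}$ and $g\in\calH^\alpha$,
\[
|\langle f,g\rangle_{\calH^\alpha}|\le C\|f\|_{\calH^{\alpha+1}}\max_{|\tau|_\infty\le\alpha-1}\|\partial^\tau g\|_{L^\infty}.
\]
For $\alpha=1$ we have, more precisely,
\begin{equation}\label{eq:N}
|\langle f,g\rangle_{\calH^1_{s,\gamma}}|\le N_\gamma(f)\|g\|_{L^\infty},\qquad
N_\gamma(f):=\sum_\setu\frac{4^{|\setu|}}{\gamma_\setu}\|F_\setu\|_{\calH^1_{|\setu|,\mathbf 1}} .
\end{equation}
\end{lemma}

\begin{proof}
By density we may take $f$ and $g$ smooth. Apart from its coordinate weight, a term of \eqref{eq:ip} equals $\int F\,\partial^\setv G\rd x_\setv$. Here $F=\int\partial^\tau f\rd x_{-\setv}$ and $G=\int\partial^{\tau'}g\rd x_{-\setv}$, with $\tau_j'=\min\{\tau_j,\alpha-1\}$. In one variable,
\[
\int_0^1FG'=F(1)G(1)-F(0)G(0)-\int_0^1F'G .
\]
On $\calH^1_{1,\mathbf 1}$, evaluation at an endpoint has norm $K^1(0,0)^{1/2}=\sqrt{4/3}$, and $F\mapsto F'\in L^2$ has norm one. We apply the identity in each variable of $\setv$. Norms of Hilbert space operators multiply under tensor products, so
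\[
\Big|\int F\,\partial^\setv G\rd x_\setv\Big|\le\big(1+2\sqrt{4/3}\big)^{|\setv|}\|F\|_{\calH^1_{|\setv|,\mathbf 1}}\|G\|_{L^\infty}
\le4^{|\setv|}\|F\|_{\calH^1_{|\setv|,\mathbf 1}}\|\partial^{\tau'}g\|_{L^\infty}.
\]
Summing over $\tau$ gives both claims.
\end{proof}

\subsection{Mean-Square Bounds for Functions Vanishing on the Nodes}

The upper bounds in the rest of this section are trivial for $\rho=1$, so their proofs assume $\rho\ge2$. We first record the classical estimates for equal weights, uniformly in the shift. For the second one, compare \cite{GSY,H02}.

\begin{lemma}\label{lem:equal}
For $X\in\{T,\phi(T)\}$ and $\eps>0$,
\[
e(Q_X,\calH^1)\le C\rho^{-1+\eps},\qquad e(Q_{\phi(T)},\calH^2)\le C\rho^{-2+\eps}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}, $S_\setu(\rho)\le\rho^{s\delta}\sum_{k\in L^\perp_*}r(k)^{-1-\delta}\le C\rho^{-1+s\delta+\delta^2}$. With $\delta$ small, \eqref{eq:KH} and \eqref{eq:ETK} give the first bound for $X=T$. It carries over to $\phi(T)$, since $I(f\circ\phi)=If$ and $\|f\circ\phi\|_{(1)}\le2^s\|f\|_{(1)}$.

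The $k$th Fourier coefficient of the periodic function $f\circ\phi$ is $\int_Df(y)\prod_j\cos(\pi k_jy_j)\rd y$. Two integrations by parts in each variable with $k_j\neq0$ bound it by $Cr(k)^{-2}\|f\|_{(2)}$. The error of $Q_T$ for $f\circ\phi$ is at most the sum of these bounds over $L^\perp_*$, and Lemma~\ref{lem:count} with $\lambda=2$ finishes the proof.
\end{proof}

We now apply the equally weighted rule to a square, a device familiar from sampling discretization \cite{Tem}.

\begin{lemma}\label{lem:L2}
If $g\in\calH^\alpha$ vanishes on $X\in\{T,\phi(T)\}$, then for $\eps>0$
\[
\|g\|_{(m)}\le C\rho^{-(\alpha-m)/2+\eps}\|g\|_{(\alpha)},\qquad m=0,\dots,\alpha .
\]
\end{lemma}

\begin{proof}
Assume $g\ne0$ and put $q_m=\|g\|_{(m)}/\|g\|_{(m+1)}$. Since
\[
\|g\|_{(0)}^2=I(g^2)-Q_X(g^2)\le Ce(Q_X,\calH^1)\|g\|_{(1)}^2,
\]
Lemma~\ref{lem:equal} gives $q_0\le C\rho^{-1/2+\eps/\alpha}$. By \eqref{eq:ext} and the Cauchy--Schwarz inequality, $\|g\|_{(m)}^2\le C\|g\|_{(m-1)}\|g\|_{(m+1)}$ for $1\le m<\alpha$. This says that $q_m\le Cq_{m-1}$, and hence $q_m\le Cq_0$. Multiplying $q_m,\dots,q_{\alpha-1}$ proves the claim.
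\end{proof}

\subsection{Pointwise Bounds up to the Boundary}

Lemma~\ref{lem:L2} gains half an order for the derivatives with $|\tau|_\infty\le\alpha-1$ in $L^2$. The central step is to show that the same gain holds in $L^\infty$.

\begin{proposition}\label{prop:sup}
If $g\in\calH^\alpha$ vanishes on $T$ or on $\phi(T)$, then for $\eps>0$
\[
\max_{|\tau|_\infty\le\alpha-1}\|\partial^\tau g\|_{L^\infty(D)}\le C\rho^{-1/2+\eps}\|g\|_{\calH^\alpha}.
\]
\end{proposition}

In the periodic case, one would keep the smallest frequency in each class $\xi+L^\perp$. Near a corner, however, the nodes fill only an orthant. We therefore build an approximate selector $H$ of the smallest frequency that is holomorphic in a product of half-planes. By the classical Paley--Wiener argument, its Fourier transform is then supported in an orthant.

\begin{proof}
Fix $\delta\in(0,1)$, put $M=\rho^{1-\delta}$, and let $|\tau|_\infty\le\alpha-1$.

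\emph{Step 1: Reduction to an orthant.}
If $g$ vanishes on $T$, put $\kappa=1$. If it vanishes on $\phi(T)$, put $\kappa=1/2$ and replace $g$ by $g(2\,\cdot)$. In both cases $g$ is defined on $[0,\kappa]^s$ and vanishes on $(L+\Delta)\cap(0,\kappa)^s$. By continuity it suffices to bound $\partial^\tau g(x)$ for $x\in(0,\kappa)^s$. A reflection $x_j\mapsto\kappa-x_j$ changes the shift and replaces $z_j$ by $n-z_j$, which preserves $\rho$. So we may assume $x\in(0,\kappa/2]^s$.

Fix a smooth function $\chi$ with compact support in $(-1,\kappa)^s$ that equals one near $[0,\kappa/2]^s$. With the extension from \eqref{eq:ext}, rescaled if $\kappa=1/2$, set $G(y)=(\chi\tilde g)(x+y)$. Then $G$ is continuous and compactly supported, $\partial^\tau G(0)=\partial^\tau g(x)$, and
\begin{equation}\label{eq:G}
\|R^\alpha\widehat G\|_{L^2}\le C\|g\|_{\calH^\alpha},\qquad G=0\ \text{ on }\ (L+\Delta-x)\cap[0,\infty)^s .
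\end{equation}

\emph{Step 2: Construction of the selector.}
On $U=\{\zeta\in\mathbb C^s:\im\zeta_j\ge0\text{ for all }j\}$ define, with the principal logarithm,
\[
\Lambda(\zeta)=\sum_{j=1}^s\log(1-\ri\zeta_j),\qquad R(\zeta)=e^{\re\Lambda(\zeta)}.
\]
This extends the earlier definition of $R$. We have $R(\zeta)\ge\prod_j(1+|\zeta_j|^2)^{1/2}\ge R(\re\zeta)$ and $|\im\Lambda(\zeta)|\le s\pi/2$.

The entire function $\Phi(v)=\pi^{-1/2}\int_{-\infty}^0e^{-(v+t)^2}\rd t$ satisfies $\Phi'(v)=\pi^{-1/2}e^{-v^2}$ and $\Phi(v)+\Phi(-v)=1$. In the strip $|\im v|\le s\pi/2$ we have $|\Phi'(v)|\le Ce^{-(\re v)^2}$. Consequently, in this strip and for $\zeta\in U$,
\begin{gather}
|\Phi(v)|\le C_pe^{p\re v},\qquad|1-\Phi(v)|\le C_pe^{-p\re v}\qquad(p\ge0),\label{eq:Phi}\\
\int_\bbR|\Phi'(\Lambda(\zeta)-t)|\,e^{qt}\rd t\le C_qR(\zeta)^q\qquad(q\in\bbR).\label{eq:moment}
\end{gather}
For $\zeta\in U$ and $t\le\log M$, define
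\[
\Pi_t(\zeta)=\prod_{k\in L^\perp_*}\Phi\big(\Lambda(\zeta+k)-t\big),\qquad
H(\zeta)=\int_{-\infty}^{\log M}\Phi'\big(\Lambda(\zeta)-t\big)\,\Pi_t(\zeta)\rd t .
\]
By \eqref{eq:Phi} with $p\in\{0,2\}$ and Lemma~\ref{lem:count},
\[
\sum_{k\in L^\perp_*}\big|1-\Phi(\Lambda(\zeta+k)-t)\big|\le C\sum_{k\in L^\perp}\min\Big\{1,\frac M{R(\re\zeta+k)}\Big\}^2\le C,
\]
and the series converges locally uniformly in $\zeta$. Hence $\Pi_t$ and all its subproducts are bounded by a constant independent of $t$, $\zeta$ and the lattice. It also follows that $H$ is continuous on $U$ and holomorphic in each variable $\zeta_j$ for $\im\zeta_j>0$. Splitting off one factor of $\Pi_t$, and telescoping $1-\Pi_t$, we obtain from \eqref{eq:Phi}
\begin{equation}\label{eq:Pi}
|\Pi_t(\zeta)|\le C_p\big(R(\zeta+k)e^{-t}\big)^p\quad(k\in L^\perp_*,\ p\ge0),\qquad
|1-\Pi_t(\xi)|\le Ce^{(1+\delta)t}\sigma(\xi),
\end{equation}
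where $\xi\in\bbR^s$ and $\sigma(\xi)=\sum_{k\in L^\perp_*}R(\xi+k)^{-1-\delta}$. Inserting the factor $(Me^{-t})^q\ge1$ in the definition of $H$ and using \eqref{eq:moment} gives
\begin{equation}\label{eq:H}
|H(\zeta)|\le C_{p,q}\Big(\frac M{R(\zeta)}\Big)^q\Big(\frac{R(\zeta+k)}{R(\zeta)}\Big)^p
\qquad(k\in L^\perp_*,\ p,q\ge0).
\end{equation}

\emph{Step 3: The error of the selector.}
For $\xi\in\bbR^s$ let
\[
B(\xi)=|1-H(\xi)|+\sum_{k\in L^\perp_*}\Big(\frac{R(\xi+k)}{R(\xi)}\Big)^{\alpha-1}|H(\xi+k)| .
\]
We claim that
\begin{equation}\label{eq:B}
B(\xi)\le C\qquad\text{and}\qquad B(\xi)\le CR(\xi)^{1-\delta}\big(M^{-1+\delta}+M^{2\delta}\sigma(\xi)\big).
\end{equation}
The term $|1-H|$ is bounded by \eqref{eq:H} with $p=q=0$. Since $\int_\bbR\Phi'(\Lambda(\xi)-t)\rd t=1$,
\[
1-H(\xi)=\int_{\log M}^\infty\Phi'(\Lambda(\xi)-t)\rd t+\int_{-\infty}^{\log M}\Phi'(\Lambda(\xi)-t)\big(1-\Pi_t(\xi)\big)\rd t .
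\]
In the first integral use $1\le(e^t/M)^{1-\delta}$. In the second, use \eqref{eq:Pi} and $e^{(1+\delta)t}\le M^{2\delta}e^{(1-\delta)t}$. Then \eqref{eq:moment} with $q=1-\delta$ gives the second bound for $|1-H|$.

For the sum in $B$, apply \eqref{eq:H} at $\zeta=\xi+k$ with the dual vector $-k$. The choices $p=\alpha-1$ and $q\in\{0,2\}$ bound the $k$th term by $C\min\{1,M/R(\xi+k)\}^2$, so the sum is bounded by Lemma~\ref{lem:count}. The choice $p=\alpha-\delta$, $q=2\delta$ bounds the $k$th term by $CM^{2\delta}R(\xi)^{1-\delta}R(\xi+k)^{-1-\delta}$. This proves \eqref{eq:B}.

In each coordinate, $|\xi_j|$ or $|\xi_j+k_j|$ is at least $|k_j|/2$. This implies
\[
\int_{\bbR^s} R(\xi)^{-1-\delta}R(\xi+k)^{-1-\delta}\rd\xi\le CR(k)^{-1-\delta}.
\]
Multiplying the two bounds in \eqref{eq:B} and using Lemma~\ref{lem:count} once more, we find
\begin{equation}\label{eq:Bint}
\int_{\bbR^s}\frac{B(\xi)^2}{R(\xi)^2}\rd\xi\le C\Big(M^{-1+\delta}+M^{2\delta}\sum_{k\in L^\perp_*}R(k)^{-1-\delta}\Big)\le CM^{-1+\delta}.
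\end{equation}

\emph{Step 4: Poisson summation.}
Let $m(\zeta)=(2\pi\ri\zeta)^\tau H(\zeta)$ and $W(y)=\int_{\bbR^s}m(\xi)e^{-2\pi\ri\xi\cdot y}\rd\xi$. By \eqref{eq:H}, $|m|\le CM^{\alpha+1}R^{-2}$ on $U$, so $W$ is continuous. Moving the $j$th line of integration to $\im\zeta_j=b>0$ gives $|W(y)|\le CM^{\alpha+1}e^{2\pi by_j}$. Letting $b\to\infty$ shows that $W$ vanishes outside $[0,\infty)^s$.

By \eqref{eq:G}, the continuous and compactly supported function $WG$ therefore vanishes on all of $L+\Delta-x$. Fubini's theorem gives
\[
\widehat{WG}(-k)=\int_{\bbR^s}m(\xi+k)\widehat G(\xi)\rd\xi .
\]
These numbers are absolutely summable over $L^\perp$, because $B$ is bounded and $R^{\alpha-1}\widehat G\in L^1$. Poisson summation over $L+\Delta-x$ thus yields $|\widehat{WG}(0)|\le\sum_{k\in L^\perp_*}|\widehat{WG}(-k)|$. Since
\[
\partial^\tau G(0)=\int_{\bbR^s}(2\pi\ri\xi)^\tau\big(1-H(\xi)\big)\widehat G(\xi)\rd\xi+\widehat{WG}(0),
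\]
we conclude from \eqref{eq:G} and \eqref{eq:Bint} that
\[
|\partial^\tau g(x)|\le C\int_{\bbR^s}R^{\alpha-1}B\,|\widehat G|\rd\xi
\le C\|B/R\|_{L^2}\|R^\alpha\widehat G\|_{L^2}
\le C\rho^{-(1-\delta)^2/2}\|g\|_{\calH^\alpha}.
\]
Choosing $\delta\le\eps$ completes the proof.
\end{proof}

We can now quantify the distance in \eqref{eq:dist}, which answers the question in \cite[Remark~2]{KKSS} for these spaces.

\begin{corollary}\label{cor:dist}
For $X\in\{T,\phi(T)\}$, $f\in\calH^{\alpha+1}$ and $\eps>0$,
\[
\dist_{\calH^\alpha}(f,V_X)\le C\rho^{-1/2+\eps}\|f\|_{\calH^{\alpha+1}} .
\]
\end{corollary}

\begin{proof}
The distance is the supremum of $\langle f,g\rangle_{\calH^\alpha}$ over all $g$ of norm at most one that vanish on $X$. Apply Lemma~\ref{lem:parts} and Proposition~\ref{prop:sup}.
\end{proof}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
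The lower bounds are contained in Proposition~\ref{prop:lower}. The residual $g^*$ of $Q_T^\alpha$ vanishes on $T$. By \eqref{eq:res} and Lemmas~\ref{lem:equal} and~\ref{lem:L2},
\[
\|g^*\|_{\calH^\alpha}^2=Ig^*-Q_Tg^*\le C\rho^{-1+\eps}\|g^*\|_{(1)}\le C\rho^{-(\alpha+1)/2+2\eps}\|g^*\|_{\calH^\alpha}.
\]
For $\alpha\ge2$, the residual of $Q_{\phi(T)}^\alpha$ likewise satisfies
\[
\|g^*\|_{\calH^\alpha}^2=Ig^*-Q_{\phi(T)}g^*\le C\rho^{-2+\eps}\|g^*\|_{(2)}\le C\rho^{-(\alpha+2)/2+2\eps}\|g^*\|_{\calH^\alpha}.
\]
The norm of the residual is the worst-case error in $\calH^\alpha$, and $\eps$ is arbitrary. This proves the upper bounds for $\beta=\alpha$. Those for $\beta=\alpha+1$ follow from \eqref{eq:dist} and Corollary~\ref{cor:dist}.
\end{proof}

\begin{remark}
Part (ii) with $\alpha=2$ gives the error $\mathcal O(n^{-5/2+\eps})$ in $\calH^3$, and hence in $\calH^4$, for good generating vectors in any dimension and with any shift. This is the rule tested for $s=2$ in \cite[Section~4.3]{KKSS}.
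\end{remark}

\section{General Point Sets and Dimension-Independent Bounds}\label{sec:dim}

The constants in Section~\ref{sec:theory} depend on $s$. For first-order weights we give a second proof, which uses only the discrepancy and has explicit constants.

\subsection{An Error Bound in Terms of the Discrepancy}

\begin{theorem}\label{thm:dim}
Let $T\subset[0,1)^s$ be any $n$-point set, let $\omega_j\ge1$ and $\eps\in(0,\frac12)$, and put
\[
A=\sum_\setu\eps^{-2|\setu|}\big(\gamma_\setu\omega_\setu^2\big)^\eps .
\]
Then, with $N_\gamma$ as in \eqref{eq:N}, kernel cubature for $\calH^1_{s,\gamma}$ satisfies
\[
|If-Q_T^1f|\le(3A)^{1/\eps}\,\calD_\omega(T)^{3/2-\eps}\,N_\gamma(f),\qquad f\in\calH^2 .
\]
In particular, for any second family $\gamma'$ of coordinate weights,
\[
e(Q_T^1,\calH^2_{s,\gamma'})\le(3A)^{1/\eps}\Big(\sum_\setu16^{|\setu|}\frac{\gamma'_\setu}{\gamma_\setu^2}\Big)^{1/2}\calD_\omega(T)^{3/2-\eps}.
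\]
\end{theorem}

\begin{proof}
Write $\calD=\calD_\omega(T)$. The main task is to show that every $g$ with $\|g\|_{\calH^1_{s,\gamma}}=1$ that vanishes on $T$ satisfies
\begin{equation}\label{eq:supdisc}
\|g\|_{L^\infty}\le(3A)^{1/(2\eps)}\calD^{1/2-\eps}.
\end{equation}

\emph{Step 1: Haar expansion.}
Let $E_m$ be averaging over the half-open dyadic intervals of length $2^{-m}$, with $E_{-1}=0$. For $l\in\bbN_0^s$ put $g_l=\bigotimes_j(E_{l_j}-E_{l_j-1})g$, and abbreviate $\gamma_l=\gamma_{\supp l}$ and $\omega_l=\omega_{\supp l}$. The function $g_l$ is constant on each of the $2^{|l|}$ dyadic boxes with sides $2^{-l_j}$, which we call boxes of shape $l$. Let $c_l$ be the vector of these constants.

For $m\ge1$, the Poincar\'e inequality gives $\|(E_m-E_{m-1})v\|_{L^2}\le\pi^{-1}2^{1-m}\|v'\|_{L^2}\le2^{-m}\|v'\|_{L^2}$. Taking tensor products and using \eqref{eq:norms}, we obtain
\begin{equation}\label{eq:c2}
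\|c_l\|_{\ell^2}=2^{|l|/2}\|g_l\|_{L^2}\le\gamma_l^{1/2}2^{-|l|/2}.
\end{equation}
Hence $g=\sum_lg_l$ converges absolutely and uniformly on $[0,1)^s$, and
\[
0<\|g\|_{L^\infty}\le S:=\sum_l\omega_l^\eps\|c_l\|_{\ell^{1/\eps}}<\infty .
\]

\emph{Step 2: Use of the zeros.}
We claim that
\begin{equation}\label{eq:cinf}
\|c_l\|_{\ell^\infty}\le3\big(\calD\omega_l2^{|l|}\big)^\eps S .
\end{equation}
This is clear if $\calD\omega_l2^{|l|}\ge1$, so assume the opposite. Let $J$ be a box of shape $l$. Since $g$ vanishes on $T$,
\[
\int_Jg\rd x=\int_Jg\rd\mu=\sum_{l'}\ \sum_{J'\text{ of shape }l'}c_{l'}(J')\,\mu(J\cap J').
\]
For each $l'$, the definition of $\calD$ gives
\[
\max_{J'}|\mu(J\cap J')|\le\calD\omega_l\omega_{l'},\qquad
\sum_{J'}|\mu(J\cap J')|\le|J|+Q_T1_J\le2|J|+\calD\omega_l\le3|J| .
\]
So the vector $(\mu(J\cap J'))_{J'}$ has norm at most $(3|J|)^{1-\eps}(\calD\omega_l\omega_{l'})^\eps$ in $\ell^{1/(1-\eps)}$. By H\"older's inequality, the mean of $g$ over $J$ is bounded in modulus by the right-hand side of \eqref{eq:cinf}. The entries of $c_l$ arise from these means by taking half-differences in each coordinate of $\supp l$. This does not increase the maximum modulus, and \eqref{eq:cinf} follows.

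\emph{Step 3: Closing the estimate.}
Insert \eqref{eq:c2} and \eqref{eq:cinf} into $\|c_l\|_{\ell^{1/\eps}}\le\|c_l\|_{\ell^\infty}^{1-2\eps}\|c_l\|_{\ell^2}^{2\eps}$. Since $\omega_l\ge1$ and $\sum_{m\ge1}2^{-2\eps^2m}\le\eps^{-2}$, we get
\[
S\le(3\calD^\eps S)^{1-2\eps}\sum_l(\gamma_l\omega_l^2)^\eps\,2^{-2\eps^2|l|}\le3A\,\calD^{\eps(1-2\eps)}S^{1-2\eps}.
\]
Dividing by $S^{1-2\eps}$ proves \eqref{eq:supdisc}.

Finally, \eqref{eq:res} and \eqref{eq:KH} give $\|g^*\|_{\calH^1_{s,\gamma}}\le\calD\,(\sum_\setu\gamma_\setu\omega_\setu^2)^{1/2}\le A^{1/(2\eps)}\calD$. By \eqref{eq:supdisc}, $\|g^*\|_{L^\infty}\le(3A)^{1/\eps}\calD^{3/2-\eps}$. The first assertion now follows from \eqref{eq:res} and \eqref{eq:N}, and the second from \eqref{eq:norms} and the Cauchy--Schwarz inequality.
\end{proof}

For fixed $s$ one may take $\omega_j=1$. Every family of point sets with discrepancy $n^{-1+o(1)}$ then satisfies $e(Q_T^1,\calH^2)=\mathcal O(n^{-3/2+\eps})$. This includes the first $n$ Halton or Sobol$'$ points, for arbitrary $n$.

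\subsection{Application to Parametric PDEs}

Let $f$ be a bounded linear functional of the solution of a uniformly elliptic diffusion problem whose coefficient depends affinely on $s$ uniform parameters. It is well known (see \cite{KSS}) that
\begin{equation}\label{eq:pde}
\|\partial^\tau f\|_{L^\infty}\le C_0\,|\tau|!\prod_{j=1}^sb_j^{\tau_j},
\end{equation}
where $C_0$ is independent of $s$ and $b_j$ is proportional to the supremum norm of the $j$th term of the coefficient.

\begin{corollary}\label{cor:pde}
Suppose that \eqref{eq:pde} holds for all $\tau\in\{0,1,2\}^s$, with $b_j\le C_1j^{-\vartheta}$ and $\vartheta>5$. Let $\nu<\frac32-\frac1{\vartheta-3}$. Then there are product-and-order dependent weights $\gamma$ and, for all $n$ and $s$, a generating vector $z$ such that
\[
\sup_\Delta\big|If-Q^1_{T(z,\Delta)}f\big|\le Cn^{-\nu},
\]
where $C$ depends only on $C_0$, $C_1$, $\vartheta$ and $\nu$.
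\end{corollary}

\begin{proof}
Choose $\eps\in(\frac1{\vartheta-3},\frac12)$ with $\nu<\frac32-\eps$. Then choose $a\in(2+1/\eps,\vartheta-1)$ and $\eta>0$ such that $p:=(a-2-2\eta)\eps>1$. Set $\gamma_\setu=(|\setu|!)^2\prod_{j\in\setu}j^{-a}$ and $\omega_j=j^{1+\eta}$. Since $2\eps<1$,
\[
A\le\sum_{m\ge0}(m!)^{2\eps-1}\Big(\eps^{-2}\sum_{j\ge1}j^{-p}\Big)^m<\infty .
\]
By \eqref{eq:pde}, $\|F_\setu\|_{\calH^1_{|\setu|,\mathbf 1}}\le C_0(2|\setu|)!\prod_{j\in\setu}(b_j+b_j^2)$. Using $(2m)!\le4^m(m!)^2$, we get
\[
N_\gamma(f)\le C_0\prod_{j\ge1}\big(1+16j^a(b_j+b_j^2)\big)<\infty .
\]
Both bounds are independent of $s$. Apply Theorem~\ref{thm:dim} to a vector $z$ for which $\sup_\Delta\calD_\omega$ is at most its mean, and use Lemma~\ref{lem:good} with $\delta$ small.
\end{proof}

\begin{remark}
The example in \cite[Section~4.2]{KKSS} has $\vartheta=2$. For it, Theorem~\ref{thm:main} gives $\mathcal O(n^{-3/2+\eps})$ for each fixed truncation dimension, but Corollary~\ref{cor:pde} does not apply. The slopes of $1.6$ to $1.7$ reported there concern a single analytic integrand and $n\le2^{10}$, so they do not conflict with our worst-case lower bound.
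\end{remark}

\section{Concluding Remarks}\label{sec:end}

We have determined the convergence exponent of kernel cubature on rank-1 lattices in all dimensions $s\ge2$, for kernels of every integer order $\alpha$ and integrands of smoothness $\alpha$ or $\alpha+1$. Each derivative beyond the first is worth exactly half an order. The weights for smoothness $\alpha$ already attain the best exponent that any weights on a lattice can attain for smoothness $\alpha+1$.

Several questions remain. Our bounds match only up to a factor $n^\eps$. We have not determined the exponent of $Q_T^\alpha$ in $\calH^\beta$ for $\beta\ge\alpha+2$, and the lower bound for tent-transformed lattices covers only $\Delta=0$. It would also be useful to weaken the summability conditions of Section~\ref{sec:dim}, perhaps by using the lattice structure in addition to the discrepancy.

\end{document}
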